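\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Asymptotically Sharp Worst-Case Rates of Alternating Nonlinear GMRES with Inexact Richardson Steps on Positive Definite Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On symmetric positive definite systems, the alternating nonlinear GMRES method aNGMRES($\infty,p$) reproduces GMRES at every $p$th iteration, however long the period $p$ is. In this work, we determine how much of this speed survives when each Richardson step has a relative error of at most $\eta$. The spectrum is assumed to lie in $[1/\kappa,1]$, and the least-squares problems are solved exactly. Let $p\to\infty$ with $p\le\kappa$ and $\log(1/\eta)/\log\kappa\to\infty$. We prove that the worst-case convergence exponent is asymptotic to that of GMRES multiplied by an explicit function of $\log(1/\eta)/p$. In this regime, the speed of GMRES is kept precisely for periods up to $\log(1/\eta)/\log(3+2\sqrt2)$, and much longer periods divide the exponent by $\sqrt{\pi p/(2\log(1/\eta))}$. The lower bound is nonasymptotic. It holds for every method that extrapolates by affine combinations once per $p$ steps on average, even with unlimited memory. We also find the sharp rate of aNGMRES($p-1,p$) in the same regime. Finally, we prove that rounding to nearest causes a delay of at least the same order on a one-dimensional Laplace problem, as long as the entries of the iterates stay in $[1,2]$.
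\end{abstract}

\section{Introduction}
Let
\begin{equation}\label{eq:sys}
Au=b
\end{equation}
be a linear system in which $A\in\mathbb R^{n\times n}$ is symmetric with eigenvalues in $[1/\kappa,1]$, $\kappa>1$. Nonlinear GMRES (NGMRES) \cite{WO,GH} accelerates the Richardson iteration for \eqref{eq:sys} at the price of one least-squares problem per step. He \cite{He} introduced the alternating variant aNGMRES($m,p$), which has depth $m$ and solves such a problem only once in $p$ steps. It is proved in \cite{He} that, at the indices $jp$, aNGMRES($p-1,p$) agrees with restarted GMRES($p$), and that aNGMRES($\infty,p$) agrees with full GMRES when the latter does not stagnate, as is the case for \eqref{eq:sys}. Lupo Pasini \cite{LP} obtained a similar equivalence for the alternating Anderson--Richardson method.

These results put no limit on $p$, so in exact arithmetic the number of least-squares problems can be cut at will. Our goal is to find how far it can be cut when the Richardson steps have a relative error $\eta$. Throughout, $B=\log(1/\eta)$.

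We first recall what is known. The Richardson residuals form a monomial Krylov basis, whose condition number grows exponentially \cite{Be}. For $s$-step GMRES, the condition number of the basis enters the backward error bounds of Carson and Ma \cite{CM}. Such bounds do not give the convergence rate once the basis is numerically singular. The closest work is that of Scieur, d'Aspremont and Bach \cite{SAB} and of Barr\'e, Taylor and d'Aspremont \cite{BTA}. They bound a single extrapolation of perturbed iterates by a Chebyshev problem with a penalty or a constraint on the coefficients. In \cite{BTA}, this problem is solved at the two ends of the range of the constraint and bounded from above in between. The growth rate $3+2\sqrt2$ of the coefficients of the unconstrained solution also appears there. That bounded coefficients reduce the Markov factor of a polynomial is known from Borwein and Erd\'elyi \cite{BE}. The approximation of $x^p$ by polynomials of lower degree \cite{NR} suggests that a long period is worth only $O(\sqrt{pB})$ Krylov steps. None of these works gives the sharp constant, or a matching analysis of a method that keeps all inexact iterates over many periods.

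In this work, we supply both. Define
\begin{equation}\label{eq:I}
\mathcal I(\phi)=\int_0^\infty\Big(\sqrt{1+\phi^2\sech t}-\sqrt{1-\phi^2\sech t}\Big)\,dt,\qquad 0<\phi\le1 .
\end{equation}
This function increases to $\beta_*=\log(3+2\sqrt2)$. Let $\Phi$ be its inverse on $(0,\beta_*]$, and let $\Phi=1$ on $[\beta_*,\infty)$. Suppose that $p\to\infty$, $p\le\kappa$ and $B/\log\kappa\to\infty$, and that the least-squares problems are solved exactly. We show that the worst-case relative residual of aNGMRES($\infty,p$) at iteration $k=jp$ is
\[
1\Big/\cosh\Big((1+o(1))\,\Phi(B/p)\,\frac{2k}{\sqrt\kappa}\Big),
\]
uniformly in $j$. For exact GMRES the same formula holds with $\Phi$ replaced by $1$. The loss cannot be avoided by regularization, by Anderson mixing, or by moving the $j$ extrapolations to other indices.

Section \ref{sec:2} describes the inexact method and proves the polynomial inequalities that we need. Section \ref{sec:3} contains the lower bound (Theorem \ref{thm:lower}) and the sharp rates (Theorem \ref{thm:main}). Section \ref{sec:4} evaluates the lower bound and gives an example in floating-point arithmetic. Section \ref{sec:5} concludes.

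\section{Inexact alternating NGMRES}\label{sec:2}
Put $M=I-A$ and $\rho=1-1/\kappa$, so that the eigenvalues of $M$ lie in $[0,\rho]$. Let $r(u)=Au-b$, $q(u)=u-r(u)$ and $r_k=r(u_k)$. All norms of vectors and matrices are 2-norms, and $T_k$ is the Chebyshev polynomial of degree $k$. An inexact Richardson step is
\begin{equation}\label{eq:step}
\hat u_k=q(u_{k-1})+f_k,\qquad \|f_k\|\le\eta\|r_{k-1}\|,
\end{equation}
where $0<\eta<1$. Thus the correction $-r_{k-1}$ is applied with relative error at most $\eta$, as in the model of Golub and Overton \cite{GO}. We have $r(\hat u_k)=Mr_{k-1}+Af_k$.

\medskip\noindent\textbf{Algorithm 1} (inexact aNGMRES($m,p$)). Given $u_0$, for $k=1,2,\dots$:
\begin{itemize}
\item compute $\hat u_k$ by \eqref{eq:step};
\item if $p$ does not divide $k$, set $u_k=\hat u_k$;
\item if $p$ divides $k$, let $u_k$ minimize $\|r(u)\|$ over the affine hull of $\hat u_k$ and the iterates $u_i$ with $\max\{0,k-1-m\}\le i\le k-1$.
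\end{itemize}
If every $f_k$ is zero, this is the method of \cite{He}. We denote by $W_j(m)$ the supremum of $\|r_{jp}\|/\|r_0\|$ over all dimensions $n$, all systems \eqref{eq:sys}, all $u_0$ with $r_0\ne0$, and all errors allowed by \eqref{eq:step}.

The first lemma shows which polynomials can be applied accurately in one period.

\begin{lemma}\label{lem:period}
Assume that $\eta\le1/\kappa$. Let $P$ be a real polynomial of degree at most $p-1$ with $P(1)=1$, and let $\delta=p^2\eta\max_{|z|=1}|P(z)|$. For each $i\ge0$, the affine hull of $r_{ip},\dots,r_{ip+p-1}$ contains a vector $P(M)r_{ip}+d_i$ with $\|d_i\|\le\delta\|r_{ip}\|$.
\end{lemma}
\begin{proof}
Since $\rho+\eta\le1$, the step \eqref{eq:step} does not increase the residual norm. Hence $\|r_{ip+t}-M^tr_{ip}\|\le t\eta\|r_{ip}\|$ for $0\le t<p$. Combine these residuals with the coefficients of $P$. The coefficients sum to one, and each is at most $\max_{|z|=1}|P|$ in modulus.
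\end{proof}

We are thus led to polynomials that are small on an interval and not too large on a circle.

\subsection{The function $\Phi$ and its potential}
For $\phi=1$, the integrand in \eqref{eq:I} is $2(1+e^{2t})^{-1/2}$, which gives $\mathcal I(1)=\beta_*$. The identity $\sqrt{1+y}-\sqrt{1-y}=2y/(\sqrt{1+y}+\sqrt{1-y})$ shows that $\mathcal I(\phi)/\phi^2$ increases from $\pi/2$ to $\beta_*$. Consequently, $\Phi$ is continuous and nondecreasing, $\Phi(\beta)^2/\beta\to2/\pi$ as $\beta\to0$, and
\begin{equation}\label{eq:Phi}
\min\{1,\beta/\beta_*\}\le\Phi(\beta)^2\le 2\beta/\pi,\qquad \Phi(c\beta)^2\le c\,\Phi(\beta)^2\quad(c\ge1).
\end{equation}
We use standard facts on subharmonic functions, for which see \cite{Ra}.

\begin{lemma}\label{lem:V}
Let $0<\beta<\beta_*$, $\phi=\Phi(\beta)$ and $\Gamma=\{e^{i\psi}:|\sin(\psi/2)|\ge\phi^2\}$. There is a continuous subharmonic function $V\ge0$ on $\mathbb C$, with $V(\bar z)=V(z)$, that has the following properties.
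\begin{itemize}
\item[(i)] $V$ is harmonic off $[0,1]\cup\Gamma$, and $V(z)=\log|z|+O(1)$ at infinity.
\item[(ii)] $V=0$ on $[0,1]$, $V=\beta$ on $\Gamma$, and $V\le\beta$ on the unit circle.
\item[(iii)] $V(1+y^2)\le2\phi y+y^2$ for $y\ge0$.
\item[(iv)] For small complex $y$ with $\re y>0$ we have $V(1+y^2)=\re v(y)$, where $v$ is odd, analytic near $0$ and real on the real axis, and $v'(0)=2\phi$.
\end{itemize}
\end{lemma}
\begin{proof}
The zeros of $(z-1)^2+4\phi^4z$ are the endpoints of $\Gamma$. Set
\[
\zeta(z)=\frac{\sqrt{(z-1)^2+4\phi^4z}}{z-1},\qquad h(z)=\sqrt{\frac{1+\zeta(z)}2}.
\]
The first root is the branch that is analytic off $\Gamma$ and asymptotic to $z$. It is positive on $(-1,\infty)$ and negative on $(-\infty,-1)$. The second root is the principal one. Since $\zeta^2=1+4\phi^4z/(z-1)^2$, the function $\zeta$ takes values in $(-\infty,-1]$ exactly on $[0,1)$. Hence $h$ is analytic off $[0,1]\cup\Gamma$, with $\re h>0$, $h(\bar z)=\overline{h(z)}$ and $h=1+O(1/z)$.

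The boundary values of $h$ on $(0,1)$ are imaginary. On $\Gamma$ we have $\zeta^2=1-\phi^4/\sin^2(\psi/2)\in[0,1)$, and the boundary values of $h$ are
\begin{equation}\label{eq:jump}
\sqrt{(1+|\zeta|)/2}\ \text{ from outside the disc},\qquad \sqrt{(1-|\zeta|)/2}\ \text{ from inside}.
\end{equation}

On the upper half-plane slit along $\Gamma$, define $V(z)=\re\int_1^z h(t)\,dt/t$. The singularities of the integrand at $0$ and $1$ are inverse square roots, so $V$ extends continuously to the boundary. The form $h\,dt/t$ is imaginary along $(0,1)$ and along both sides of $\Gamma$, and these sides meet at the tip of the slit. Therefore $V=0$ on $[0,1]$ and $V$ is constant on $\Gamma$. Setting $V(\bar z)=V(z)$ gives a continuous function on $\mathbb C$ that satisfies (i). Since $2h(-e^{-2t})$ is the integrand in \eqref{eq:I}, the value on $\Gamma$ is
\[
V(-1)=\int_0^1h(-x)\,\frac{dx}x=\mathcal I(\phi)=\beta .
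\]

The radial derivative of $V$ is $\re h/|z|$. Thus $V\ge0$, and the submean inequality holds at the points of $[0,1]$. By \eqref{eq:jump}, the radial derivative jumps upward across $\Gamma$. Near an interior point of $\Gamma$, the function $V$ is therefore the maximum of its two harmonic continuations. The endpoints of $\Gamma$ are removable, so $V$ is subharmonic.

On the upper unit semicircle outside $\Gamma$ we have $\zeta=-i\sqrt{\phi^4-\sin^2(\psi/2)}/\sin(\psi/2)$. Hence $\partial_\psi V=-\im h>0$ there, and $V$ increases from $0$ to $\beta$. This proves (ii).

For $x>1$ we have $\zeta\le1+2\phi^2\sqrt x/(x-1)$, so $V'(x)=h(x)/x\le1+\phi/\sqrt{x-1}$. Integration gives (iii). Finally, $v(y)=\int_1^{1+y^2}h(t)\,dt/t$ has the derivative
\[
v'(y)=\frac{1}{1+y^2}\Big(2y^2+2\sqrt{y^4+4\phi^4(1+y^2)}\Big)^{1/2}.
\]
This is even and analytic near $0$, which gives (iv).
\end{proof}

\subsection{Polynomials bounded on an interval and on a circle}
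We now bound the growth of such polynomials to the right of the interval, and then show that the constant $\Phi(\beta)$ in the bound is the best possible.

\begin{lemma}\label{lem:growth}
Let $\beta>0$, and let $R$ be a real polynomial of degree at most $k$. Assume that $|R|\le1$ on $[0,1]$ and $2|R|+1\le e^{\beta k}$ on the unit circle. Then
\[
|R(1+y^2)|\le\cosh\big(k(2\Phi(\beta)y+y^2)\big),\qquad y\ge0 .
\]
\end{lemma}
\begin{proof}
For $\beta\ge\beta_*$, this follows from Chebyshev's inequality $|R(1+y^2)|\le T_k(1+2y^2)\le\cosh(2ky)$. Let $\beta<\beta_*$. The Green function $g(w)=\log|w+\sqrt{w^2-1}|$ of the complement of $[-1,1]$ is subharmonic on $\mathbb C$, vanishes on $[-1,1]$, and is at most $\log(2|w|+1)$. Hence $g(R(z))-kV(z)$ is nonpositive on $[0,1]\cup\Gamma$, subharmonic off this set, and bounded above at infinity. By the maximum principle it is nonpositive everywhere. Now use Lemma \ref{lem:V}(iii) and $g(w)=\arcosh|w|$ for real $|w|\ge1$.
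\end{proof}

The next proof uses a peaking factor, a device familiar from work on sharp Markov inequalities such as \cite{To}.

\begin{lemma}\label{lem:seed}
Let $0<\beta<\beta_*$ and $0<\alpha<1$. There are an integer $N\ge1$, a number $\tau>0$ and a real polynomial $F$ of degree at most $(1+\alpha)N$ such that $|F|\le1$ on $[0,1]$, $F(1)=1$, and
\[
F'(1)\ge2(1-\alpha)N^2\Phi(\beta)^2,\qquad 2|F(z)|+1\le e^{(1+\alpha)\beta N}\quad(|z|\le1+\tau).
\]
\end{lemma}
\begin{proof}
By the Riesz representation, $V(z)=c+\int\log|z-t|\,d\nu(t)$, where $\nu$ is a probability measure on $[0,1]\cup\Gamma$ that is invariant under conjugation. For even $N$, choose real polynomials $Q_N$ of degree $N$ with leading coefficient $e^{cN}$ and zeros in $[0,1]\cup\Gamma$, such that their normalized zero counting measures tend weakly to $\nu$. Then $V_N=N^{-1}\log|Q_N|$ tends to $V$, with all derivatives, locally uniformly off $[0,1]\cup\Gamma$.

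For small $\tau>0$, the curve $1+(\tau+i\omega)^2$, $-1\le\omega\le1$, does not meet $[0,1]\cup\Gamma$. Let
\[
G(\omega)=V(1+(\tau+i\omega)^2)-V(1+\tau^2),
\]
and define $G_N$ in the same way from $V_N$. As $\tau\to0$, we have $G\to0$ uniformly on $[-1,1]$. By Lemma \ref{lem:V}(iv), on a fixed small interval $|\omega|\le\omega_0$ we also have, uniformly,
\[
G''(\omega)=-\re v''(\tau+i\omega)\to-\re v''(i\omega)=0 .
\]
Fix $\tau<1$ so small that $G''<\alpha$ on $[-\omega_0,\omega_0]$, $G<\alpha\omega_0^2/2$ on $[-1,1]$, and
\begin{equation}\label{eq:tau}
v'(\tau)^2>4(1-\alpha)\Phi(\beta)^2,\qquad \frac\alpha2\log(1+\tau)+\max_{|z|=1+6\tau}V(z)<(1+\alpha)\beta .
\end{equation}
For large $N$, the two inequalities for $G$ also hold for $G_N$. Since $G_N$ is even and $G_N(0)=0$, it follows that $G_N(\omega)\le\alpha\omega^2/2$ on $[-1,1]$. Therefore
\[
\Psi(\omega)=(1-\omega^2)^{\lceil\alpha N/2\rceil}\,\frac{Q_N(1+(\tau+i\omega)^2)}{Q_N(1+\tau^2)}
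\]
satisfies $|\Psi|\le1$ on $[-1,1]$. Also $\Psi(0)=1$, and $\Psi(-\omega)=\overline{\Psi(\omega)}$ for real $\omega$.

Define $F$ by $F(1-\omega^2)=(\Psi(\omega)+\Psi(-\omega))/2$. This is a real polynomial of degree at most $N+\lceil\alpha N/2\rceil\le(1+\alpha)N$ for large $N$. It satisfies $F(1)=1$ and $|F|\le1$ on $[0,1]$. The number $\Psi'(0)$ is imaginary and equals $iN(v'(\tau)+o(1))$. For $\omega\in[-1,1]$,
\[
F(1-\omega^2)=\re\Psi(\omega)\le\sqrt{1-(\im\Psi(\omega))^2}.
\]
Letting $\omega\to0$ gives $F'(1)\ge|\Psi'(0)|^2/2$. By \eqref{eq:tau}, this is the required bound on $F'(1)$ when $N$ is large.

Finally, let $|z|\le1+\tau$ and $\omega^2=1-z$. Then $|\omega|\le2$, and so $|1+(\tau\pm i\omega)^2|\le1+6\tau$. The maximum principle for $Q_N$, the second inequality in \eqref{eq:tau} and $V(1+\tau^2)\ge0$ give the required bound on $|F(z)|$ when $N$ is large.
\end{proof}

From now on we write
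\begin{equation}\label{eq:theta}
\theta=\frac{2p\,\Phi(B/p)}{\sqrt\kappa},
\end{equation}
and, for a large constant $C$, we consider the parameters that satisfy
\begin{equation}\label{eq:regime}
C\le p\le\kappa,\qquad \eta\le\kappa^{-C}.
\end{equation}

\begin{lemma}\label{lem:P}
For each $\varepsilon\in(0,1)$ there is a $C$ with the following property. Under \eqref{eq:regime}, some real polynomial $P$ of degree at most $p-1$ satisfies $P(1)=1$ and
\[
\max_{[0,\rho]}|P|\le\sech((1-\varepsilon)\theta),\qquad \max_{|z|=1}|P|\le e^{(1-\varepsilon/2)B}.
\]
\end{lemma}
\begin{proof}
Otherwise the claim fails along a sequence of parameters with $C\to\infty$. Along it, $p$, $\kappa$ and $B$ tend to infinity, and we may assume that $B/p\to\beta_\infty\in[0,\infty]$.

If $\beta_\infty>0$, put $\beta=(1-\varepsilon)\min\{\beta_\infty,\beta_*\}$ and $l=1$. If $\beta_\infty=0$, fix $\beta<\beta_*$ with $\Phi(\beta)^2\ge(1-\varepsilon/2)2\beta/\pi$, and put $l=\lceil\beta p/((1-\varepsilon)B)\rceil$. In both cases $p/l\to\infty$, hence $l/\kappa\to0$, and by \eqref{eq:Phi}
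\begin{equation}\label{eq:l}
\frac{\beta p}{l}\le(1-\varepsilon+o(1))B,\qquad \frac{\Phi(\beta)^2}{l}\ge(1-o(1))(1-\varepsilon)(1-\varepsilon/2)\,\Phi(B/p)^2 .
\end{equation}
Fix $\alpha$ with $(1-\alpha)(1-\varepsilon/2)>(1+\alpha)^2(1-\varepsilon)$, and take $N,\tau,F$ from Lemma \ref{lem:seed}. Let
\[
k=\Big\lfloor\frac{p-1}{(1+\alpha)Nl}\Big\rfloor,\qquad P(z)=\frac{T_k\big(F((z/\rho)^l)\big)}{T_k\big(F(\rho^{-l})\big)} .
\]
The degree of $P$ is at most $p-1$, and the numerator is bounded by one on $[0,\rho]$. Since $\rho^{-l}=1+(1+o(1))l/\kappa$, the denominator is $\cosh X$, where
\[
X=(1+o(1))\,k\sqrt{2F'(1)l/\kappa}\ge(1-o(1))\frac{\sqrt{1-\alpha}}{1+\alpha}\,\frac{2p\,\Phi(\beta)}{\sqrt{l\kappa}} .
\]
By \eqref{eq:l} and the choice of $\alpha$, eventually $X\ge(1-\varepsilon)\theta$. Eventually we also have $\rho^{-l}\le1+\tau$. Then $|T_k(w)|\le(2|w|+1)^k$ gives $|P|\le e^{\beta p/l}\le e^{(1-\varepsilon/2)B}$ on the unit circle. So the claim eventually holds along the sequence, a contradiction.
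\end{proof}

\section{Convergence analysis}\label{sec:3}
\subsection{A lower bound for all extrapolation schemes}
The lower bound applies to a class much larger than Algorithm 1. A \emph{$(j,p)$-scheme} performs $jp$ steps \eqref{eq:step} and selects indices $0=k_0<k_1<\dots<k_j=jp$. At $k=k_1,\dots,k_j$, it takes $u_k$ to be any affine combination of $u_0,\hat u_1,\dots,\hat u_k$. At the other indices it takes $u_k=\hat u_k$. The indices and the coefficients may depend on $A$, on $b$ and on the errors that have occurred. The class contains aNGMRES($m,p$) for every $m$, alternating Anderson acceleration with any depth and mixing parameter, and their regularized versions.

We choose the initial residual by the minimax argument that is used to prove sharpness of GMRES bounds for normal matrices \cite{GG}.

\begin{lemma}\label{lem:minimax}
Let $\mathcal P_k$ be the set of real polynomials $R$ of degree at most $k$ with $R(1)=1$, and let $\mathcal Q\ge0$ be a finite convex function on it. Let $R_*$ minimize $\max\{\max_{[0,\rho]}R^2,\mathcal Q(R)\}$ over $\mathcal P_k$, with minimum $E^2$. There are points $x_1,\dots,x_s\in[0,\rho]$, $s\le k+1$, and weights $w_0,\dots,w_s\ge0$ with sum one, such that $R_*$ minimizes
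\[
w_0\mathcal Q(R)+\sum_{i=1}^sw_iR(x_i)^2
\]
over $\mathcal P_k$. Each of the numbers $\mathcal Q(R_*)$, $R_*(x_i)^2$ that has a positive weight equals $E^2$.
\end{lemma}
\begin{proof}
The subdifferential of the maximum of a compact, continuously indexed family of finite convex functions is the convex hull of the subdifferentials of the active ones \cite[Section VI.4.4]{HL}. At $R_*$ it contains zero. Carath\'eodory's theorem in dimension $k$ supplies the points and the weights.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\kappa>1$, $0<\eta<1$ and $j,p\ge1$. Put
\[
\beta^+=\frac1p\log\frac{18(p+1)^{3/2}}{\eta},\qquad \theta^+=p\Big(\frac{2\Phi(\beta^+)}{\sqrt{\kappa-1}}+\frac1{\kappa-1}\Big).
\]
There are a diagonal system \eqref{eq:sys} of order at most $2jp+2$, an initial guess, and a rule for choosing errors that obey \eqref{eq:step}, such that every $(j,p)$-scheme satisfies
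\begin{equation}\label{eq:lower}
\|r_{jp}\|\ge\sech(j\theta^+)\,\|r_0\|>0 .
\end{equation}
Moreover, $W_j(p-1)\ge(\sech\theta^+)^j$.
\end{theorem}

The errors will point in new orthogonal directions, as in the construction of Knyazev and Lashuk \cite{KL} for variable preconditioners. The main point is to show that memory cannot cancel them: they control the size of the whole residual polynomial on the circle $|z|=\rho$.

\begin{proof}
Put $z_0=\rho p/(p+1)$, $\gamma=(1-z_0)\eta\ge\eta/(p+1)$ and $\Lambda=6(p+1)^{3/2}/\eta$. With points and weights to be chosen below, take
\[
M=\operatorname{diag}(x_1,\dots,x_s)\oplus z_0I_{jp+1},\qquad r_0=(\sqrt{w_1},\dots,\sqrt{w_s})\oplus\sqrt{w_0}\,e_0,
\]
where $e_0,\dots,e_{jp}$ is the standard basis of the second block. Then $\|r_0\|=1$. Let $f_k$ be $\eta e_k$ times the norm of the second block of $r_{k-1}$. This obeys \eqref{eq:step}.

To every point that the scheme forms, we attach a pair $(R,y)$ consisting of a polynomial and a vector in $\mathbb R^{jp+1}$. The pair of $u_0$ is $(1,e_0)$. If $u_{k-1}$ has the pair $(R,y)$, then $\hat u_k$ has the pair $(zR,\ z_0y+\gamma\|y\|e_k)$. An affine combination of points receives the same combination of pairs. By induction, $R(1)=1$, and the residual of the point is $(\sqrt{w_i}R(x_i))_{i=1}^s\oplus\sqrt{w_0}\,y$. Its squared norm is
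\begin{equation}\label{eq:norm}
w_0\|y\|^2+\sum_{i=1}^sw_iR(x_i)^2 .
\end{equation}

We claim that there are polynomials $\pi_0,\dots,\pi_{jp}$ such that every pair satisfies $R=\sum_ly_l\pi_l$. Take $\pi_0=1$. If the identity holds for the pair $(R,y)$ of $u_{k-1}$, then $y\ne0$ because $R(1)=1$. With
\[
\pi_k=\frac{(z-z_0)R}{\gamma\|y\|},
\]
it holds for the pair of $\hat u_k$. It is preserved by affine combinations, so the claim follows.

Fix $z$ with $|z|=\rho$. Let $\Pi_i^2=\sum_{l\le k_i}|\pi_l(z)|^2$ and $p_i=k_i-k_{i-1}$. By the Cauchy--Schwarz inequality, the pair of $u_{k_{i-1}}$ satisfies $|R(z)|/\|y\|\le\Pi_{i-1}$. Each Richardson step multiplies this ratio by at most $\rho/z_0=1+1/p$, since $e_k$ is orthogonal to the previous $y$. As $|z-z_0|\le2$, we obtain
\[
\Pi_i^2\le(1+1/p)^{2p_i}\big(1+4p_i(p+1)^2/\eta^2\big)\,\Pi_{i-1}^2 .
\]
The mean of the $p_i$ is $p$. The arithmetic--geometric mean inequality therefore gives $\Pi_j^2\le e^{2j}(1+4p(p+1)^2/\eta^2)^j\le\Lambda^{2j}$. Hence the pair of $u_{jp}$ has $R\in\mathcal P_{jp}$ and
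\begin{equation}\label{eq:circle}
\max_{|z|=\rho}|R(z)|\le\Lambda^j\|y\| .
\end{equation}

Now choose the points and weights by Lemma \ref{lem:minimax}, with $k=jp$ and $\mathcal Q(R)=\Lambda^{-2j}\max_{|z|=\rho}|R|^2$. They do not depend on the scheme. By \eqref{eq:norm} and \eqref{eq:circle}, $\|r_{jp}\|\ge E$. The polynomial $R_*(\rho z)/E$ is bounded by one on $[0,1]$ and by $\Lambda^j$ on the unit circle, and $2\Lambda^j+1\le(3\Lambda)^j=e^{\beta^+jp}$. Its value at $1/\rho=1+1/(\kappa-1)$ is $1/E$. Lemma \ref{lem:growth} gives $1/E\le\cosh(j\theta^+)$, which proves \eqref{eq:lower}.

For $m=p-1$, we keep the second block and the rule for the errors, and change the points and weights. The pairs of $u_0,\hat u_1,\dots,\hat u_p$ are $(z^t,y^{(t)})$, $0\le t\le p$, where $y^{(t)}$ does not depend on the points or the weights. For $R=\sum_tc_tz^t\in\mathcal P_p$, let $\mathcal Q(R)=\|\sum_tc_ty^{(t)}\|^2$, and apply Lemma \ref{lem:minimax} with $k=p$. By \eqref{eq:circle} with $j=1$, we have $\mathcal Q(R)\ge\Lambda^{-2}\max_{|z|=\rho}|R|^2$. As before, $E\ge\sech\theta^+$.

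By \eqref{eq:norm}, $R_*$ solves the first least-squares problem. So $r_p$ has the entries $\pm E\sqrt{w_i}$ in the first block and the norm $E\sqrt{w_0}$ in the second. All later errors are orthogonal to $r_p$, and the next window starts at $u_p$. The objective of the second least-squares problem is therefore $E^2$ times that of the first. By induction, $\|r_{jp}\|=E^j$.
\end{proof}

\subsection{Sharp rates of aNGMRES}
With errors present, aNGMRES($\infty,p$) no longer minimizes over a Krylov space, and its coefficients may be arbitrarily large. We therefore work only with its orthogonality relations. For exact subspace minimization, this approach is developed by Drori and Taylor \cite{DT}. The last step of the following proof is the argument of Demko, Moss and Smith \cite{DMS} for inverses of band matrices.

\begin{lemma}\label{lem:robust}
Let $X$ be symmetric with $\|X\|\le\sigma$. Let $s_0,\dots,s_J$, $J\ge1$, be nonzero vectors with strictly decreasing norms, such that for all $i<l$
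\begin{equation}\label{eq:orth}
\langle s_l,s_i\rangle=\|s_l\|^2,\qquad |\langle s_l,(I-X)s_i\rangle|\le\delta\|s_l\|\|s_i\| .
\end{equation}
If $0<\sigma'<1$ and $\sigma+(J+1)\delta\le\sigma'$, then $\|s_J\|\le\|s_0\|/T_J(1/\sigma')$.
\end{lemma}
\begin{proof}
Let $Z$ have the columns $s_i/\|s_i\|$, and put $G=Z^TZ$ and $H=Z^T(I-X)Z$. Then $(1-\sigma)G\preceq H\preceq(1+\sigma)G$. We have $G_{il}=\|s_l\|/\|s_i\|>0$ for $i\le l$, and $|H_{il}|\le\delta$ for $i\ne l$. For a vector $x\ge0$, let $\tilde x_i=(-1)^ix_i$. Then
\[
x^THx-\tilde x^TH\tilde x\le4\delta\sum_{i\ \rm even}x_i\sum_{i\ \rm odd}x_i\le(J+1)\delta\|x\|^2\le(J+1)\delta\,x^TGx .
\]
It follows that
\begin{equation}\label{eq:alt}
(1-\sigma')\,x^TGx\le(1+\sigma')\,\tilde x^TG\tilde x,\qquad x\ge0 .
\end{equation}

By \eqref{eq:orth}, the nonzero vectors $s_0-s_1,\dots,s_{J-1}-s_J,s_J$ are mutually orthogonal. Hence $L^TGL=I$ for a lower bidiagonal matrix $L$ with positive diagonal and negative subdiagonal. Thus
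\[
G^{-1}=LL^T=D^{1/2}(I-S)D^{1/2},
\]
where $D$ is positive diagonal, and $S$ is symmetric, tridiagonal and entrywise nonnegative, with zero diagonal. Let $w\ge0$ be a unit Perron vector of $S$. Its eigenvalue $\lambda=\|S\|$ is less than one, and $S\tilde w=-\lambda\tilde w$. With $x=D^{1/2}w$, inequality \eqref{eq:alt} reads $(1-\sigma')/(1-\lambda)\le(1+\sigma')/(1+\lambda)$. Hence $\|S\|\le\sigma'$.

Let $Y=(I-S)^{-1}=D^{1/2}GD^{1/2}$ and $Q(t)=T_J(t/\sigma')/T_J(1/\sigma')$. Since $Q(1)=1$, the matrix $Y-Q(S)Y$ is a polynomial of degree $J-1$ in $S$, so its $(0,J)$ entry is zero. Therefore
\[
Y_{0J}=\big(Y^{1/2}Q(S)Y^{1/2}\big)_{0J}\le\sqrt{Y_{00}Y_{JJ}}\big/T_J(1/\sigma').
\]
Finally, $Y_{0J}/\sqrt{Y_{00}Y_{JJ}}=G_{0J}=\|s_J\|/\|s_0\|$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For each $\varepsilon\in(0,1)$ there is a $C$ with the following property. Assume that $C\le p\le\kappa$ and $0<\eta\le\kappa^{-C}$, and let $\theta=2p\,\Phi(B/p)/\sqrt\kappa$. Then, for every $j\ge1$,
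\begin{align}
\sech\big((1+\varepsilon)j\theta\big)&\le W_j(\infty)\le\sech\big((1-\varepsilon)j\theta\big),\label{eq:full}\\
\big(\sech((1+\varepsilon)\theta)\big)^j&\le W_j(p-1)\le\big(\sech((1-\varepsilon)\theta)\big)^j.\label{eq:rest}
\end{align}
The lower bound in \eqref{eq:full} also holds for the worst-case relative residual of every $(j,p)$-scheme.
\end{theorem}
\begin{proof}
Under \eqref{eq:regime} we have $\log p\le\log\kappa\le B/C$, so $\beta^+=(1+O(1/C))B/p$. By \eqref{eq:Phi} and $p\le\kappa$, we also have $p/(\kappa-1)=O(\kappa^{-1/2}+B^{-1/2})\,\theta$. With the last inequality in \eqref{eq:Phi}, this gives $\theta^+\le(1+\varepsilon)\theta$ for large $C$. All the lower bounds now follow from Theorem \ref{thm:lower}.

For the upper bounds we may assume that $\varepsilon\le1/4$ and prove them with $3\varepsilon$ in place of $\varepsilon$. Take $P$ from Lemma \ref{lem:P} and $\delta$ from Lemma \ref{lem:period}, so that $\delta\le\kappa^2e^{-\varepsilon B/2}$. Put
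\[
\sigma=\sech((1-\varepsilon)\theta),\qquad \sigma'=\sech((1-2\varepsilon)\theta),\qquad J=\lceil1/(\varepsilon\theta)\rceil .
\]
By \eqref{eq:Phi}, $\kappa^{-1/2}\le\theta\le2\sqrt B$. Hence, with an absolute constant $c>0$,
\[
\sigma'-\sigma\ge\varepsilon\theta\tanh(\theta/2)\sech\theta\ge c\,\varepsilon\kappa^{-1}e^{-2\sqrt B},
\qquad (J+1)\delta\le(2+\sqrt\kappa/\varepsilon)\,\kappa^2e^{-\varepsilon B/2}.
\]
Since $B\ge C\log\kappa$, we have $\sigma+(J+1)\delta\le\sigma'$ for large $C$.

Write $s_i=r_{ip}$. For every $m\ge p-1$, Lemma \ref{lem:period} gives
\[
\|s_{i+1}\|\le(\sigma+\delta)\|s_i\|\le\sigma'\|s_i\| .
\]
This proves the upper bound in \eqref{eq:rest}.

Let $m=\infty$. We may assume that $s_j\ne0$, so that the norms of $s_0,\dots,s_j$ decrease strictly. For $i<l$, the vector $s_l$ is the point of least norm in an affine set that contains $s_i$ and $P(M)s_i+d_i$. Its inner product with each of these vectors is $\|s_l\|^2$. This gives \eqref{eq:orth} with $X=P(M)$. Applying Lemma \ref{lem:robust} to $s_i,\dots,s_{i+t}$, we obtain
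\[
\|s_{i+t}\|\le\sech\big((1-2\varepsilon)t\theta\big)\,\|s_i\|,\qquad 0\le t\le J,\quad i+t\le j .
\]
For $t=J$ the factor is at most $2e^{-(1-2\varepsilon)J\theta}\le e^{-(1-3\varepsilon)J\theta}$. Split the $j$ periods into blocks of length $J$ and a remainder, and use $e^{-a}\sech a'\le\sech(a+a')$ for $a,a'\ge0$. This yields $\|s_j\|\le\sech((1-3\varepsilon)j\theta)\|s_0\|$.
\end{proof}

The worst-case relative residual of exact GMRES after $k$ steps is
\[
1\Big/T_k\Big(\frac{\kappa+1}{\kappa-1}\Big)=\sech\Big(k\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big),
\]
and the logarithm is asymptotic to $2/\sqrt\kappa$. Thus, as $p\to\infty$ with $p\le\kappa$ and $B/\log\kappa\to\infty$, one period of aNGMRES($\infty,p$) is worth $(1+o(1))\,p\,\Phi(B/p)$ steps of GMRES in the worst case. In this limit, Theorem \ref{thm:main} has three consequences.
\begin{itemize}
\item The exponent of GMRES is retained if and only if $\limsup p/B\le1/\log(3+2\sqrt2)$.
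\item If $p/B\to\infty$, one period is worth only $(1+o(1))\sqrt{2pB/\pi}$ steps of GMRES.
\item If $p/B\to\infty$ and $pB/\kappa\to0$, the worst-case factor per iteration of aNGMRES($p-1,p$) is $\exp(-(4/\pi+o(1))B/\kappa)$. In this range a longer period gives no gain to leading order, whereas the exponent of exact GMRES($p$) grows in proportion to $p$.
\end{itemize}

\begin{remark}
The upper bounds require the least-squares problems to be solved exactly for the true residuals of the stored iterates, and our proof gives no explicit value of $C$. Theorem \ref{thm:lower} has neither restriction. The order of its matrix grows with $j$, and its errors are constructed for the purpose.
\end{remark}

\section{Examples}\label{sec:4}
\subsection{Practical considerations}
Theorem \ref{thm:lower} can be evaluated for given parameters. It says that, in the worst case, a period of any scheme is worth at most $\sqrt\kappa\,\theta^+/2$ steps of exact GMRES. Take $\eta=2^{-52}$ and $\kappa=10^6$. By \eqref{eq:Phi}, this number is less than $55$ for $p=100$ and less than $178$ for $p=1000$. For the same $\eta$, the threshold $B/\beta_*$ is about $20$. This last figure is only indicative, because Theorem \ref{thm:main} is asymptotic.

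\subsection{A delay caused by rounding}
We finally show that the order $\sqrt{pB}$ also arises from ordinary rounding. In this subsection, $\eta$ is the spacing of the binary floating-point numbers in $[1,2]$, and again $B=\log(1/\eta)$.

\begin{example}\label{ex}
Let $A=\frac14\operatorname{tridiag}(-1,2,-1)$ and $b=\frac5{16}e_1+\frac38e_n$, and let every entry of $u_0$ be $3/2$. The $i$th entry of $q(u)$ is $\frac14u(i-1)+\frac12u(i)+\frac14u(i+1)$, with the boundary values $u(0)=5/4$ and $u(n+1)=3/2$. Each entry of $q(u)$ is rounded once, to nearest. At every $p$th step, the stored vectors are combined with arbitrary coefficients into a floating-point vector. We assume that an entry on which all these vectors agree is left unchanged. This holds when the update is formed from differences of iterates, as it is in \cite{He}.
\end{example}

\begin{theorem}
In Example \ref{ex}, let $d=\lceil\sqrt{pB}\,\rceil+\lceil\sqrt p\,\rceil$. If all entries of $u_p,\dots,u_{(j-1)p}$ lie in $[1,2]$, then $\|r_{jp}\|$ is at least the residual norm of exact GMRES after $jd$ steps.
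\end{theorem}
\begin{proof}
Since $r_0=e_1/16$, the $L$th Krylov space consists of the vectors supported on the first $L$ entries. It suffices to show that one period enlarges the support of $u-u_0$ by at most $d$ entries. The extrapolation does not enlarge it, so we consider the Richardson steps. They keep all entries in $[1,2]$.

Put $x_i=(u(i)-3/2)/\eta$. These are integers of modulus at most $1/(2\eta)$, and a step averages them and rounds to the nearest integer. Suppose that $x_i=0$ for $i>L$ at the start of a period. For $\lambda>0$ we have $\frac12+\frac12\cosh\lambda\le e^{\lambda^2/4}$. By induction, after $t$ steps,
\[
|x_i|\le\frac1{2\eta}\,e^{t\lambda^2/4-\lambda(i-L)}+\frac t2,\qquad 0\le i\le n+1 .
\]
Take $a=\lceil\sqrt{pB}\,\rceil$ and $\lambda=2a/p$. We may assume that $L+a\le n$. Then $|x_{L+a}|\le(p+1)/2$ throughout the period.

Let $D_i=g_i(g_i+1)/2$, where $g_i=\max\{0,L+d-i\}$. These integers have second differences of at most one, and $D_{L+a}\ge(p+1)/2$. Suppose that $|x_i|\le D_i$ for all $i\ge L+a$ before a step. For $i>L+a$, the average then has modulus at most $D_i+1/4$, and after rounding at most $D_i$. So $|x_i|\le D_i$ for $i\ge L+a$ throughout the period, and $x_i=0$ for $i\ge L+d$.
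\end{proof}

In double precision, $p=1000$ gives $d=222$. In exact arithmetic, each such period of aNGMRES($\infty,p$) would perform the work of $1000$ GMRES steps.

\section{Conclusion}\label{sec:5}
In this work, we determined how far the periodic equivalence between aNGMRES and GMRES carries over to inexact Richardson steps on symmetric systems with spectrum in $[1/\kappa,1]$. In the regime \eqref{eq:regime} and with exact least-squares solves, the worst-case exponent of aNGMRES($\infty,p$) is asymptotically that of GMRES times $\Phi(\log(1/\eta)/p)$. No affine extrapolation scheme with the same average period does asymptotically better. The same function gives the rate of aNGMRES($p-1,p$). We have not determined the sharp rate when $\eta$ is a fixed power of $1/\kappa$, or when the least-squares problems are themselves formed inexactly.

\end{document}
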